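# The Cost of Tuning Covariance Shrinkage from a Fixed Number of High-Dimensional Elliptical Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ollila and Raninen derived the mean squared error (MSE) of the best linear shrinkage of the sample covariance matrix under elliptical sampling. This oracle knows the scale $\eta$ and the sphericity $\gamma$ of the covariance matrix $\Sigma$. We determine how close an arbitrary estimator can come to it when the mean is unknown, the sample size $n\ge3$ is fixed, and the dimension $p$ diverges. We assume that $\operatorname{tr}\Sigma^4=o((\operatorname{tr}\Sigma^2)^2)$ and that $\gamma$ ranges over an interval whose endpoints have a diverging ratio.

Over elliptical laws with kurtosis at most $\kappa$, for any $\kappa>0$, the minimax relative MSE for $\gamma$ tends to $4/(n^2-3n+4)$. For known $\eta$, the minimax excess MSE over the Gaussian oracle, in units of $\eta^2\gamma^2$, tends to $n-1$ times this number. A closed-form statistic of the dihedral angles of the data simplex attains both limits. Hence, for known $\eta$, diverging $\gamma$ and $n\ge4$, the oracle for kurtosis $\kappa$ can be beaten uniformly if $\kappa>4/((n-1)(n-3))$, and cannot be matched uniformly for smaller positive $\kappa$. We also obtain the exact constant and threshold for unknown $\eta$, when $\kappa$ is given and $\gamma/\sqrt p\to\infty$.

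## I. Introduction

Covariance matrices of thousands of variables often have to be estimated from a few dozen observations. Let $x_1,\dots,x_n\in\mathbb R^p$ be i.i.d. with unknown mean $\mu$ and covariance matrix $\Sigma$, and let
$$S=\frac1{n-1}\sum_{i=1}^n(x_i-\bar x)(x_i-\bar x)^\top$$
be the sample covariance matrix (SCM). The usual remedy for a small sample is the regularized SCM (RSCM) $\beta S+\alpha I$ [2], [3].

Ollila and Raninen [1] showed that, for elliptical data, the MSE-optimal coefficients are determined by the elliptical kurtosis $\kappa$ and by the *scale* and *sphericity*
$$\eta=\frac{\operatorname{tr}\Sigma}{p},\qquad \gamma=\frac{p\operatorname{tr}\Sigma^2}{(\operatorname{tr}\Sigma)^2}.$$
They proposed three plug-in rules, Ell1, Ell2 and Ell3, which differ in their estimate of $\gamma$. Their simulations compare these rules with the oracle at sample sizes as small as ten. This raises the question of how much of the gap to the oracle is unavoidable at a given small $n$.

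Related work has mainly constructed estimators; see [4], [5]. Shrinkage of Tyler's estimator removes the effect of the radial distribution when $n$ and $p$ grow together [6], [7]. Estimating the centre biases the spatial sign sphericity, and [8] corrects this for $n\to\infty$ and $p=O(n^2)$. Rank statistics [9] and U-statistics [10], [11] avoid estimating the centre, but their limit theory also lets $n\to\infty$. The geometry of a sample of fixed size was described in [12]. We know of no exact minimax result for elliptical shrinkage in that regime.

In this paper we fix $n$, let $p\to\infty$, and exclude dominant eigenvalues. The whole benefit of the oracle over the target $\eta I$ is then $O(\eta^2\gamma^2)$, a vanishing fraction of $\|\Sigma\|_F^2$. We find exactly how much of this benefit is available without knowing $\gamma$. For large $\gamma$ and $\kappa>0$, the limiting reductions in MSE relative to $\eta I$ are as follows, in units of $(n-1)\eta^2\gamma^2$.

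| Procedure | Guaranteed reduction |
|---|---|
| Oracle RSCM of [1] | $\dfrac{n}{n+\kappa(n-1)}$ |
| Best estimator, $\eta$ known | $\dfrac{n(n-3)}{n^2-3n+4}$ |
| Best estimator, $\eta$ unknown, $\kappa$ given, $\gamma\gg\sqrt p$ | $\dfrac{n(n-3)}{n^2-3n+4}\cdot\dfrac n{n+\kappa}$ |

The last two rows optimize over all measurable estimators, and both vanish at $n=3$.

Two ingredients have precedents. The space of $\mathcal U$-centred matrices and its dimension $n(n-3)/2$ come from the work of Székely and Rizzo on distance correlation [13], [14]. We equip this space with a data-dependent norm that cancels the unknown radii, and we prove that nothing more can be learned about $\gamma$. Total variation limits of Wishart matrices are known [15], [16], and we include a short proof of the version we need.

Section II expands the oracle MSE. Section III treats the sphericity, and Section IV proves the minimax theorem. Section V draws the consequences for the oracle, for arbitrary tuning rules, and for Ell1–Ell3.

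*Notation:* $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. The traceless part of a square matrix $A$ is $A^\circ$, the entrywise product is $\odot$, and $H=I_n-\mathbf 1\mathbf 1^\top/n$. Throughout, $p>n\ge3$ and
$$m=n-1,\qquad d=\frac{n(n-3)}2,\qquad e_n=\frac d{d+2}.$$
Constants may depend on $n$, $\kappa$ and the order of a moment. Limits are taken as $p\to\infty$ unless stated otherwise.

## II. The Oracle MSE at a Fixed Sample Size

An elliptical sample has the representation
$$x_i=\mu+r_i\Sigma^{1/2}u_i,\tag{1}$$
where the $u_i$ are uniform on the unit sphere, the radii $r_i>0$ are i.i.d. with $\mathbb Er_i^2=p$, and all these variables are independent. Its kurtosis is $\mathbb Er_i^4/(p(p+2))-1$. Put
$$\Lambda=\Sigma/\eta,\qquad \theta=\eta(\gamma-1),\qquad \rho=\gamma/p,\qquad \varphi=\frac{\operatorname{tr}\Sigma^4}{(\operatorname{tr}\Sigma^2)^2}.$$
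Hölder's inequality gives $(\operatorname{tr}\Sigma^2)^3\le(\operatorname{tr}\Sigma)^2\operatorname{tr}\Sigma^4$, that is, $\rho\le\varphi$. Our parameter space is
$$\mathcal C_p=\{\Sigma\succ0:\ \gamma\ge\gamma_p,\ \varphi\le\varepsilon_p\},$$
where the two sequences always satisfy
$$\gamma_p\ge1,\qquad \varepsilon_p\to0,\qquad p\varepsilon_p/\gamma_p\to\infty.\tag{A}$$
The last condition says that $\gamma$ is not known to within a constant factor. For $\gamma_p=1$, the class eventually contains any sequence obeying the spectral condition (R2) of [1], under which $\varphi=O(1/p)$.

By [1, Theorems 1 and 3], the oracle RSCM at kurtosis $\kappa$ has MSE $M_\kappa=(1-\beta_o)\|\Sigma^\circ\|^2$, where
$$\beta_o=\frac{\gamma-1}{\gamma-1+\kappa(2\gamma+p)/n+(\gamma+p)/m}.\tag{2}$$
Since $\|\Sigma^\circ\|^2=p\eta^2(\gamma-1)$, for fixed $\kappa\ge0$ we have
$$M_\kappa=\|\Sigma^\circ\|^2-m_\kappa\theta^2+O(\rho\eta^2\gamma^2),\qquad m_\kappa=\frac{nm}{n+\kappa m}.\tag{3}$$
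We measure an estimator by its *regret* relative to the Gaussian oracle,
$$\mathcal R(\hat\Sigma)=\frac{\mathbb E\|\hat\Sigma-\Sigma\|^2-M_0}{\eta^2\gamma^2}.$$
Define $\mathcal R^\circ$ in the same way with the loss $\|\hat\Sigma^\circ-\Sigma^\circ\|^2$. Then
$$\mathcal R(\hat\Sigma)=\mathcal R^\circ(\hat\Sigma)+\frac{p\,\mathbb E(\operatorname{tr}\hat\Sigma/p-\eta)^2}{\eta^2\gamma^2}.\tag{4}$$

Let $U=(u_1\cdots u_n)$, $\Gamma=U^\top\Lambda U$ and $\delta=\|\Gamma-I\|_{\rm op}$. Let $G$ be a symmetric $n\times n$ matrix with independent entries on and above the diagonal, distributed as $\mathcal N(0,2)$ on it and $\mathcal N(0,1)$ above it.

**Lemma 1.** *For every $q\ge2$, $\mathbb E\|\Gamma-I\|^q=O(\rho^{q/2})$. If $\varphi\to0$ and $Z=(z_1\cdots z_n)$ is a $p\times n$ standard Gaussian matrix, then*
$$G_p=\rho^{-1/2}\big(Z^\top\Lambda Z/p-I\big)\to G$$
*in total variation. Moreover, $(\Gamma_{ij}/\sqrt\rho)_{i<j}$ converges in distribution to $(G_{ij})_{i<j}$.*

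*Proof.* Take $u_i=z_i/\|z_i\|$, which is independent of $\|z_i\|$. Then
$$z_i^\top(\Lambda-I)z_i=\|z_i\|^2(\Gamma_{ii}-1),\qquad z_i^\top\Lambda z_j=\|z_i\|\|z_j\|\Gamma_{ij}\quad(i\ne j).$$
The left sides are centred Gaussian quadratic forms, with $L^q$ norms $O(\|\Lambda\|)=O(p\sqrt\rho)$. Jensen's inequality for the moments of $\|z_i\|^2$ gives the first claim.

Let $a_j$ be the eigenvalues of $\Lambda/\|\Lambda\|$, so that $\sum a_j^2=1$ and $\max a_j^2\le\sqrt\varphi$. For a symmetric matrix $A$ with eigenvalues $t_k$,
$$\mathbb Ee^{\mathrm i\langle A,G_p\rangle}=\prod_{j,k}(1-2\mathrm ia_jt_k)^{-1/2}e^{-\mathrm ia_jt_k}\to e^{-\|A\|^2},$$
which is the characteristic function of $G$. Once $\max a_j^2\le\epsilon$, concavity of the logarithm bounds the modulus of the product by
$$\prod_j(1+4a_j^2\|A\|^2)^{-1/4}\le(1+4\epsilon\|A\|^2)^{-1/(4\epsilon)}.$$
This is integrable for a small fixed $\epsilon$. By Fourier inversion the densities converge, and Scheffé's lemma gives convergence in total variation. The last claim follows from $\|z_i\|^2/p\to1$. ∎

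Let $\mathcal L$ be the span of the differences $x_i-x_j$, and let $P$ be the orthogonal projector onto it. Almost surely $\dim\mathcal L=m$. Optimal eigenvalue shrinkage is governed by the population variances along sample directions [17]. In our regime these variances are all nearly equal.

**Lemma 2.** *The variable $\xi=\|P\Lambda P/\gamma-P\|$ satisfies $\mathbb E[\xi^2\mid r_1,\dots,r_n]=O(\varphi)$, uniformly in the radii. Consequently, if a statistic $\hat\theta$ has $\mathbb E\hat\theta^2=O(\eta^2\gamma^2)$ and $\hat\Sigma^\circ=\hat\theta P^\circ$, then*
$$\mathcal R^\circ(\hat\Sigma)=m\,\frac{\mathbb E(\hat\theta-\theta)^2}{\eta^2\gamma^2}+O(\sqrt\varphi).\tag{5}$$

*Proof.* Put $\Gamma'=U^\top\Lambda^2U/\gamma$. Lemma 1, applied to the matrix $\Lambda^2/\gamma$ of trace $p$, gives $\mathbb E\|\Gamma'-I\|^2=O(\varphi)$. Every nonzero $v\in\mathcal L$ has the form $\Lambda^{1/2}Ua$, and
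$$\frac{v^\top\Lambda v}{\gamma\|v\|^2}=\frac{a^\top\Gamma'a}{a^\top\Gamma a}.$$
If $\delta\le1/2$, this ratio is within $2(\|\Gamma'-I\|+\delta)$ of one. It always lies in $[0,\rho^{-1/2}]$, and $\mathbb P(\delta>1/2)=O(\rho^2)$. This proves the bound on $\xi$.

We now have $\langle P^\circ,\Sigma^\circ\rangle=m\theta+O(\eta\gamma\xi)$ and $\|P^\circ\|^2=m-m^2/p$. Hence
$$\|\hat\theta P^\circ-\Sigma^\circ\|^2=\|\Sigma^\circ\|^2-m\theta^2+m(\hat\theta-\theta)^2+O\big(|\hat\theta|\eta\gamma\xi+\hat\theta^2/p\big).$$
Take expectations, and use (3), the Cauchy–Schwarz inequality and $1/p\le\rho\le\varphi$. ∎

## III. Estimation of the Sphericity

### A. The simplex estimator

Let $X$ be the $p\times n$ matrix with columns $x_i-\bar x$, and let $K=X^\top X$. Let $C$ be the correlation matrix associated with the pseudoinverse $K^+$, so that $C_{ij}=K^+_{ij}/(K^+_{ii}K^+_{jj})^{1/2}$. Define
$$Q=m-\mathbf 1^\top(C\odot C)^{-1}\mathbf 1,\qquad \hat\gamma=\frac{pQ}{2(d+2)}.\tag{6}$$
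This takes $O(n^2p)$ operations and needs no estimate of the kurtosis. To analyse it, let $\mathcal W$ be the space of symmetric $n\times n$ matrices with zero diagonal and zero row sums.

**Lemma 3.** *The space $\mathcal W$ has dimension $d$. Almost surely $C\odot C$ is invertible, $0\le Q\le m-1$, and*
$$Q=\max_{W\in\mathcal W\setminus\{0\}}\frac{(\operatorname{tr}WK)^2}{\operatorname{tr}(WKWK)},\tag{7}$$
*with $Q=0$ if $d=0$. In (7), $K$ may be replaced by the Gram matrix of the data about any other centre.*

*Proof.* The map $W\mapsto XWX^\top$ is a linear bijection from the symmetric matrices with zero row sums onto the symmetric operators on $\mathcal L$. It does not change when a common vector is added to the columns of $X$.

Let $a_i\in\mathcal L$ be the columns of $XK^+$, and put $\nu_i=a_i/\|a_i\|$. We have $a_i^\top a_j=K^+_{ij}$ and $X^\top XK^+=H$. Therefore
$$a_i^\top XWX^\top a_i=W_{ii}.$$
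Thus the image $\mathcal V$ of $\mathcal W$ is the orthogonal complement of the $n$ operators $\nu_i\nu_i^\top$.

These operators are linearly independent. Indeed, for distinct $i,j,k$, the symmetric part of $(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_k)^\top$ has zero row sums, and its diagonal is the basis vector $\mathbf e_i$. It follows that $\dim\mathcal W=m(m+1)/2-n=d$, and that the Gram matrix $C\odot C$ of the operators is invertible.

Since $\langle P,\nu_i\nu_i^\top\rangle=1$, the projection of $P$ onto their span has squared norm $\mathbf 1^\top(C\odot C)^{-1}\mathbf 1\ge1$. Hence $Q\le m-1$, and $Q$ is the squared norm of the projection of $P$ onto $\mathcal V$. This equals the maximum of $(\operatorname{tr}A)^2/\|A\|^2$ over nonzero $A\in\mathcal V$, which is (7). ∎

The vector $\nu_i$ is normal to the facet opposite $x_i$ in the simplex spanned by the data. The off-diagonal entries of $C\odot C$ are therefore the squared cosines of its dihedral angles.

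**Theorem 1.** *In model (1), suppose that $\varphi\to0$. Conditionally on the radii, and uniformly in their values,*
$$\hat\gamma/\gamma\to\chi^2_d/(d+2)$$
*in distribution and in all moments. In particular, $\mathbb E(\hat\gamma/\gamma-1)^2\to1-e_n$.*

*Proof.* The case $d=0$ is trivial. Otherwise let $R=\operatorname{diag}(r_i)$, and use in (7) the Gram matrix about $\mu$, which is $\eta R\Gamma R$. With $W'=RWR$, the ratio becomes
$$\frac{\langle W',\Gamma\rangle^2}{\|\Gamma^{1/2}W'\Gamma^{1/2}\|^2}.$$
Let $\Pi$ be the orthogonal projection onto $R\mathcal WR$. For $\delta<1$ we obtain
$$\frac{\|\Pi\Gamma\|^2}{(1+\delta)^2}\le Q\le\frac{\|\Pi\Gamma\|^2}{(1-\delta)^2}.\tag{8}$$

Whatever the radii are, $R\mathcal WR$ is a $d$-dimensional space of symmetric matrices with zero diagonal. Hence $\|\Pi G\|^2\sim2\chi_d^2$. The set of such projections is compact, and $\Gamma$ is independent of $R$. Lemma 1 and (8) thus give $Q/(2\rho)\to\chi^2_d$ along every sequence of radii.

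Considering $\delta\le1/2$ and $\delta>1/2$ separately shows that $Q\le4m\|\Gamma-I\|^2$. All moments of $Q/\rho$ are therefore bounded, and so they converge. Finally, the first and second moments of $\chi_d^2/(d+2)$ both equal $e_n$. ∎

### B. The information in the sample

For the converse we use the Gaussian scale mixtures
$$x_i=\mu+\sqrt{w_i}\,\Sigma^{1/2}z_i,\tag{9}$$
where the $w_i$ are i.i.d., are independent of $Z$, and have a fixed Lebesgue density on $(0,\infty)$ with mean one. These laws are elliptical with kurtosis $\operatorname{var}(w_i)$. They include the $t_\nu$-distributions, $\nu>4$, with kurtosis $2/(\nu-4)$. They also include the *K-distribution* of kurtosis $\kappa$, for which $w_i$ is gamma distributed with shape $1/\kappa$.

**Theorem 2.** *In model (9), let $\eta$ be fixed, $\varphi\to0$, and $\gamma/h_p\to t\in(0,\infty)$ for a given sequence $h_p$. There is a one-to-one function $(s,v)\in\mathbb R^n\times\mathbb R^d$ of the pairwise distances, depending only on $n$, $p$ and $h_p$, such that*
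$$(s,v)\to(\eta w,\sqrt t\,\zeta)$$
*in total variation. Here $w=(w_1,\dots,w_n)$, and $\zeta\sim\mathcal N(0,I_d)$ is independent of $w$.*

*Proof.* Let $y=(\|x_i-x_j\|^2/p)_{i<j}$. The linear map $(As)_{ij}=s_i+s_j$ is injective because $n\ge3$. Let the $d$ columns of $V$ be an orthonormal basis of the orthogonal complement of its range. For a positive vector $s$, put
$$\Delta(s)=\operatorname{diag}\big(\sqrt{s_is_j}\big)_{i<j},\qquad J(s)=V^\top\Delta(s)^2V.$$
For other $s$ put $J(s)=I$. Define
$$s=A^+y,\qquad v=-\tfrac12\sqrt{p/h_p}\;J(s)^{-1/2}V^\top y.$$
This transformation is one-to-one.

Write $g=((G_p)_{ij})_{i<j}$. By (9),
$$y/\eta=A\big(w_i(1+\sqrt\rho\,(G_p)_{ii})\big)_{i\le n}-2\sqrt\rho\,\Delta(w)g.$$
Hence $s=\eta w'$ with $w'=w+\sqrt\rho\,\ell(w,G_p)$, where $\ell$ is a fixed smooth function for positive $w$. When $w'$ is positive, set $g'=\Delta(w')^{-1}\Delta(w)g$. Since $V^\top A=0$, we have the exact identity
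$$v=\sqrt{\gamma/h_p}\;J(s)^{-1/2}V^\top\Delta(s)g'.\tag{10}$$

Consider the map $(w,g,\operatorname{diag}G_p)\mapsto(w',g',\operatorname{diag}G_p)$, extended arbitrarily where $w'$ is not positive. As $\rho\to0$, it tends to the identity in $C^1$ on compact subsets of its open convex domain. The image of any fixed absolutely continuous law therefore tends to that law in total variation. For continuous compactly supported densities this follows from the change of variables formula, and in general from approximation in $L^1$.

Together with Lemma 1, this shows that $(w',g')$ converges in total variation to $w$ and an independent standard Gaussian vector. The matrix $J(s)^{-1/2}V^\top\Delta(s)$ has $d$ orthonormal rows, so (10) proves the claim. ∎

Thus $n$ of the $n(n-1)/2$ distances are spent on the unknown radii, and the remaining $d$ carry the information about $\gamma$.

The density of $w_i$ is essential. For Gaussian data, the nonzero eigenvalues of $mS/(p\eta)$ are distributed as those of $I_m+\sqrt\rho\,G_p$, with $G_p$ now of order $m$. Lemma 1 gives
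$$\frac{m^2}{2\rho}\Big(\frac{\operatorname{tr}S^2}{(\operatorname{tr}S)^2}-\frac1m\Big)\to\chi^2_{d+m}.$$
Up to normalization, this is the Gaussian sphericity estimator of [1], [18]. Any fixed mixing density, however concentrated, therefore costs $m$ degrees of freedom relative to it.

## IV. The Minimax Regret

For a positive scale estimate $\tilde\eta$, define
$$\hat\Sigma(\tilde\eta)=\tilde\eta\,\big(I+(\hat\gamma-1)P^\circ\big).\tag{11}$$
Lemma 3 and $2(d+2)=m^2-m+2$ give $0\le\hat\gamma<p/m$, so this matrix is positive definite.

The lower bounds use the following standard calculation for scale families.

**Lemma 4.** *Let $\log\tau$ be uniform on $[0,\log T]$. Let $Y/\tau$ be independent of $\tau$ and gamma distributed with shape $a$ and unit scale, where $a=0$ means $Y=0$. Then, as $T\to\infty$,*
$$q_T(a):=\mathbb E\,\frac{(\mathbb E[\tau^{-1}\mid Y])^2}{\mathbb E[\tau^{-2}\mid Y]}\to\frac a{a+1}.$$

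*Proof.* For $a>0$, the conditional law of $Y/\tau$ given $Y$ is the gamma law restricted to $[Y/T,Y]$. The endpoints tend to $0$ and $\infty$ in probability. The ratio is at most one and tends to $a^2/(a(a+1))$, so bounded convergence applies. For $a=0$, direct integration gives $q_T(0)\le2/\log T$. ∎

**Theorem 3.** *Fix $n\ge3$ and $\kappa>0$, and assume (A). Let the infima range over all measurable estimators. Let the suprema range over $\mu\in\mathbb R^p$, $\Sigma\in\mathcal C_p$, and all elliptical laws with kurtosis at most $\kappa$.*

*(a) For the sphericity,*
$$\inf_{\tilde\gamma}\sup\ \mathbb E(\tilde\gamma/\gamma-1)^2\to1-e_n=\frac4{n^2-3n+4}.$$

*(b) If $\eta$ is known,*
$$\inf_{\hat\Sigma}\sup\ \mathcal R(\hat\Sigma)\to m(1-e_n)=\frac{4(n-1)}{n^2-3n+4}.$$

*(c) If $\eta$ is unknown and $c=n/(n+\kappa)$,*
$$\inf_{\hat\Sigma}\sup\ \mathcal R^\circ(\hat\Sigma)\to m(1-ce_n).$$
*The same limit holds for $\mathcal R$ if $\gamma_p/\sqrt p\to\infty$.*

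*The limits are attained by $\hat\gamma$, $\hat\Sigma(\eta)$ and $\hat\Sigma(c\operatorname{tr}S/p)$, respectively. The lower bounds in (a) and (b) hold for each single known mixing density in (9). The lower bound in (c) holds for the K-distribution of kurtosis $\kappa$.*

*Proof.* **Upper bounds.** Theorem 1 gives (a), and together with (5) it gives (b).

For (c), put $\bar w=\sum_ir_i^2/(np)$. From $m\operatorname{tr}S=\eta\operatorname{tr}(RHR\,\Gamma)$ we get
$$\Big|\frac{\operatorname{tr}S}{p\eta}-\bar w\Big|\le\delta\bar w.\tag{12}$$
Also $\mathbb E\bar w=1$ and $\mathbb E\bar w^2\le1/c+o(1)$.

The estimator has $\hat\theta=c(\operatorname{tr}S/p)(\hat\gamma-1)$. Let $F=\chi_d^2/(d+2)-1/\gamma$ be independent of the radii, and let $f=1-1/\gamma$. The convergence in Theorem 1 is uniform in the radii, so (12) and Lemma 1 yield
$$\begin{aligned}
\frac{\mathbb E(\hat\theta-\theta)^2}{\eta^2\gamma^2}&=\mathbb E(c\bar wF-f)^2+o(1)\\
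&\le c\,\mathbb E(F-f)^2+(1-c)f^2+o(1)\\
&\le1-ce_n+o(1).
\end{aligned}$$
Now apply (5). The additional term in (4) is $O(p/\gamma^2)$, which gives the statement for $\mathcal R$.

**Lower bounds.** Since $\mathcal R\ge\mathcal R^\circ$, it suffices in (b) and (c) to treat $\mathcal R^\circ$. We work in model (9).

*Step 1: The prior.* Fix $T>1$ and put $h_p=(\gamma_pp\varepsilon_p)^{1/2}$. By (A), $h_p/\gamma_p\to\infty$ and $h_p=o(p\varepsilon_p)$.

For $t\in[1,T]$, let $k=\lfloor p/(th_p)\rfloor$, which diverges. Take the diagonal matrix with $k$ entries equal to $1$ and all others equal to $p^{-2}$, and rescale it to a matrix $\Lambda_t$ of trace $p$. Uniformly in $t$, it has $\gamma\sim th_p$ and $\varphi\sim th_p/p$. It therefore belongs to $\mathcal C_p$ for large $p$.

Set $\Sigma=\eta O\Lambda_tO^\top$, and draw the following independently:

- $O$ from Haar measure on the orthogonal group;
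- $t$ log-uniformly from $[1,T]$;
- $\mu$ from $\mathcal N(0,\sigma^2I)$;
- $\eta$ log-uniformly from $[1,T]$ in (c).

In (a) and (b) take $\eta=1$, which loses no generality.

*Step 2: Removing the location.* Fix $p$. The data consist of the centred matrix $X$ and of $\bar x$. Given $\Sigma$, $w$ and $Z$, the law of $\bar x$ is a fixed translate of $\mathcal N(0,\sigma^2I)$. As $\sigma\to\infty$, the joint law of $(\Sigma,X,\bar x)$ is thus at vanishing total variation distance from one in which $\bar x$ is independent of $(\Sigma,X)$.

Projecting an estimate onto a centred ball containing all values of the estimand cannot increase its loss, so losses may be taken bounded. The minimax regret is therefore at least the Bayes regret based on $X$ alone. The same holds for the risk in (a).

*Step 3: Reduction to a scalar.* Put $\omega=(\eta\gamma)^{-2}$. From here on, expectations include the prior. The Bayes estimate of $\Sigma^\circ$ is
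$$B=\mathbb E[\omega\Sigma^\circ\mid X]\big/\mathbb E[\omega\mid X].$$
By Bayes' formula and Haar invariance, $B$ is orthogonally equivariant. It commutes with every orthogonal map that fixes $\mathcal L$ pointwise, and hence belongs to the linear space
$$\mathcal A=\{PAP+b(I-P):\ A=A^\top,\ b\in\mathbb R\}.$$

The orthogonal projection of $\Sigma^\circ$ onto $\mathcal A$ is
$$\Sigma_{\mathcal A}=P\Sigma^\circ P-\frac{\operatorname{tr}(P\Sigma^\circ)}{p-m}(I-P).$$
Lemma 2 gives $\mathbb E\,\omega\|\Sigma_{\mathcal A}-\theta P\|^2\to0$. By Pythagoras' theorem,
$$\|B-\Sigma^\circ\|^2=\|\Sigma^\circ\|^2-\|\Sigma_{\mathcal A}\|^2+\|B-\Sigma_{\mathcal A}\|^2.$$
Using (3) and Minkowski's inequality, we conclude that the lower limit of the Bayes regret is at least
$$\liminf\ \mathbb E\,\omega\|B-\theta P\|^2.\tag{13}$$

Furthermore, $\|B-\theta P\|^2\ge m(\hat\theta-\theta)^2$ for $\hat\theta=\operatorname{tr}(PB)/m$. This statistic is orthogonally invariant, so it is a function of the pairwise distances. The Bayes estimate of $\gamma$ in (a) is such a function too. For $\eta=1$, estimating $\gamma$ is equivalent to estimating $\theta=\gamma-1$. In all three cases it remains to bound $\mathbb E\,\omega(\hat\theta-\theta)^2$ from below.

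*Step 4: Passage to the limit.* Write $\hat\theta/h_p=\psi_p(s,v)$, with $(s,v)$ as in Theorem 2. For large $p$, clipping $\psi_p$ to $[0,2T^2]$ cannot increase the loss. After clipping, the loss differs uniformly by $o(1)$ from $(\psi_p/(\eta t)-1)^2$.

Theorem 2 applies for each $(\eta,t)$. By dominated convergence, the joint law of $(\eta,t,s,v)$ converges in total variation. Hence
$$\liminf\mathbb E\,\omega(\hat\theta-\theta)^2\ge\inf_\psi\mathbb E\Big(\frac{\psi(s,v)}{\eta t}-1\Big)^2=1-\mathbb E\,\frac{(\mathbb E[(\eta t)^{-1}\mid s,v])^2}{\mathbb E[(\eta t)^{-2}\mid s,v]},\tag{14}$$
where in the last two expressions $s=\eta w$ and $v=\sqrt t\,\zeta$.

The pairs $(\eta,s)$ and $(t,v)$ are now independent, so the last expectation factorizes. The statistic $\|v\|^2/2$ is sufficient for $t$, and it equals $t$ times a gamma variable of shape $d/2$. In (a) and (b), the bound (14) is therefore $1-q_T(d/2)$.

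In (c), under the K-distribution, $\sum_is_i/\kappa$ is sufficient for $\eta$, and it equals $\eta$ times a gamma variable of shape $n/\kappa$. The bound is then $1-q_T(d/2)\,q_T(n/\kappa)$. Letting $T\to\infty$ and applying Lemma 4 gives $1-e_n$ and $1-ce_n$, as required. ∎

When $\gamma_p=1$, the proofs of (a) and (b) also work with $h_p=2$ and $\psi_p=(\hat\theta+1)/h_p$. These two lower bounds are thus approached, as $T\to\infty$, by matrices with bounded eigenvalues that satisfy condition (R2) of [1].

## V. Comparison with the RSCM Estimators

### A. The oracle RSCM

If $\gamma_p\to\infty$, then (3) shows that the reduction in MSE relative to $\eta I$ is $(m-\mathcal R+o(1))\eta^2\gamma^2$. Theorem 3 then gives the table in Section I. In particular, three observations cannot guarantee any positive fraction of the oracle's benefit, whereas four can.

**Corollary 1.** *Let $n\ge4$ and $\kappa>0$, and assume (A). Take suprema as in Theorem 3, but over laws with kurtosis exactly $\kappa$. If $\eta$ is known and $\gamma_p\to\infty$, then*
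$$\inf_{\hat\Sigma}\sup\frac{\mathbb E\|\hat\Sigma-\Sigma\|^2-M_\kappa}{\eta^2\gamma^2}\to m_\kappa-me_n.$$
*If $\eta$ is unknown and $\gamma_p/\sqrt p\to\infty$, the limit is $m_\kappa-mce_n$. These limits are positive for $\kappa$ below, and negative for $\kappa$ above, the respective thresholds*
$$\kappa_n=\frac4{(n-1)(n-3)},\qquad \kappa_n'=\frac{4n}{n(n-2)(n-3)-4}.$$

*Proof.* By (3), $(M_\kappa-M_0)/(\eta^2\gamma^2)\to m-m_\kappa$ uniformly. Subtract this from the limits in Theorem 3, whose lower bounds hold for the K-distribution of kurtosis $\kappa$. The two differences have the signs of $2n-\kappa dm$ and $2n-\kappa(d(n-2)-2)$. ∎

For large $p$ and $\kappa$ below the threshold, every estimator is worse than the oracle somewhere in the class. Above the threshold, (11) is better than the oracle everywhere in the class.

At $n=10$, the thresholds are $4/63$ and $10/139$. Under the conditions of the corollary, (11) then beats the oracle for $t_\nu$ data with $4<\nu<35.5$ if $\eta$ is known, and with $4<\nu<31.8$ if it is not.

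### B. The best tuning rule

The estimator (11) uses $P$ in place of $S$. This change is necessary for optimality. With $D_w=\operatorname{diag}(w_i)$, define
$$N(w)=\frac{(\operatorname{tr}HD_w)^2}{\operatorname{tr}(HD_wHD_w)}\le m.$$

**Theorem 4.** *Assume (A), fix a mixing density in (9), and let $\eta$ be known. Among estimators $\hat\beta S+\hat\alpha I$ with arbitrary data-dependent coefficients, the minimax regret over $\mu\in\mathbb R^p$ and $\Sigma\in\mathcal C_p$ tends to*
$$m-e_n\,\mathbb EN(w).$$
*For $n\ge4$, this is strictly larger than the limit in Theorem 3(b). It is attained by*
$$\hat\beta=\eta(\hat\gamma-1)_+\frac{\operatorname{tr}S}{\operatorname{tr}S^2},\qquad\hat\alpha=\eta-\hat\beta\,\frac{\operatorname{tr}S}p.$$

*Proof.* Let $\hat N=(\operatorname{tr}S)^2/\operatorname{tr}S^2\le m$. By Lemma 1, $\hat N-N(w)\to0$ in probability, uniformly over $\mathcal C_p$.

For the stated rule put $\hat\theta=\eta(\hat\gamma-1)_+$. Since $\langle S,\Sigma^\circ\rangle\ge(\theta-\eta\gamma\xi)\operatorname{tr}S$, the loss is at most
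$$\|\Sigma^\circ\|^2-\hat N\theta^2+\hat N(\hat\theta-\theta)^2+2m\hat\theta\eta\gamma\xi.$$
The regret is thus at most $\mathbb E[m-\hat N+\hat N(\hat\gamma/\gamma-1)^2]+o(1)$. Given $w$ and the radii, the $u_i$ are still independent and uniform. By Theorem 1, the bound tends to $m-e_n\mathbb EN(w)$.

For the lower bound, repeat Steps 1–3 of the preceding proof within the restricted class. The Bayes rule is now $bS^\circ$ with $b=\langle B,S^\circ\rangle/\|S^\circ\|^2$. The coefficient $b$ is invariant and $S^\circ\in\mathcal A$, so (13) applies to this rule. We have
$$\|bS^\circ-\theta P\|^2=(m-N')\theta^2+N'(\hat\theta-\theta)^2,$$
where now $\hat\theta=b\|S^\circ\|^2/\langle S^\circ,P\rangle$ and
$$N'=\langle S^\circ,P\rangle^2/\|S^\circ\|^2=\hat N+O(1/p).$$

After clipping $\hat\theta$, we may replace $N'$ by $N(s)$, because $s-w\to0$ in probability. Apply Step 4 with this bounded weight. In the limit, $s=w$ is independent of $(t,v)$, so the bound is $m-q_T(d/2)\,\mathbb EN(w)$. Let $T\to\infty$.

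Finally, $N(w)=m$ forces $HD_wH\propto H$. All sums $w_i+w_j$ with $i\ne j$ are then equal, which has probability zero. ∎

### C. The Ell1, Ell2 and Ell3 rules

The rules of [1, Section IV] insert into (2) a sphericity estimate clipped to $[1,p]$ and a kurtosis estimate $\hat\kappa$. The latter is one third of the average bias-corrected marginal kurtosis, bounded below by $-2/(p+2)$. Before clipping, the first two sphericity estimates are
$$\hat\gamma_1=\frac{np}{m}\Big(\operatorname{tr}S_{\rm sgn}^2-\frac1n\Big),\qquad
\hat\gamma_2=\frac{p\,(n+\hat\kappa)m^2}{(n-2)(3\hat\kappa m+n(n+1))}\Big(\frac1{\hat N}-\frac{n/m+\hat\kappa}{n+\hat\kappa}\Big).$$
Here $S_{\rm sgn}$ is the spatial sign covariance matrix about the spatial median. Ell3 uses the smaller of the two estimates.

These rules were derived for $p/n$ bounded. They do not extend to a fixed sample size.

**Theorem 5.** *Let $n\ge4$ and $\varphi\to0$, and let the mixing density in (9) have unbounded support, as it does for $t_\nu$ data. There is $c_0>0$ such that, for large $p$, each of the three rules satisfies*
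$$\mathbb E\|\hat\Sigma^\circ-\Sigma^\circ\|^2\ge c_0p^2\eta^2.$$
*In contrast, $\|\Sigma^\circ\|^2=o(p^2\eta^2)$.*

*Proof.* A squared deviation from a sample mean is at most $m$ times the average squared deviation. Each uncorrected marginal excess kurtosis $\hat k$ is therefore at most $n-4$. Its corrected version satisfies
$$\frac{m\,((n+1)\hat k+6)}{(n-2)(n-3)}\le\frac{m^2}{n-3}\le3n.$$
Thus $-1\le\hat\kappa\le n$. For a clipped estimate $\tilde\gamma$, the denominator of (2) is positive and at most $5p$, so $\hat\beta\ge(\tilde\gamma-1)/(5p)$.

The spatial median can equal $x_i$ only if the unit vectors from $x_i$ to the other observations have a sum of norm at most one. Given $w$, their pairwise inner products have positive limits, so this event has vanishing probability. Outside it, $S_{\rm sgn}$ has trace one. It also has rank at most $m$, because the median lies in the convex hull of the data. Hence $\operatorname{tr}S_{\rm sgn}^2\ge1/m$ and $\hat\gamma_1\ge p/m^2$.

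For $-1\le\hat\kappa\le n$, the leading factor of $\hat\gamma_2$ is at least $p/8$, and the subtracted fraction is at most $2/3$. Now $N(w)\to1$ as $w_1/\max_{j>1}w_j\to\infty$. The event that $N(w)<6/5$ and $\sum_iw_i>n$ therefore has positive probability. It follows that, with probability bounded away from zero,
$$\hat\gamma_1\ge p/m^2,\qquad\hat\gamma_2\ge p/48,\qquad\operatorname{tr}S\ge p\eta.$$

On this event, $\hat\beta$ is bounded away from zero for all three rules. Since $\|S^\circ\|^2\ge(1/m-1/p)(\operatorname{tr}S)^2$, the norm of $\hat\Sigma^\circ=\hat\beta S^\circ$ is at least a constant times $p\eta$. The bound $\|\Sigma^\circ\|\le p\eta\sqrt\rho$ completes the proof. ∎

The inequality $\hat\gamma_1\ge p/m^2$ holds for every centre in the affine hull of the data other than a data point. Replacing the spatial median by another weighted mean of this kind therefore cannot repair Ell1.

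## VI. Conclusion

For a fixed sample size, a diverging dimension and no dominant eigenvalue, we found the exact minimax cost of not knowing the sphericity in elliptical covariance shrinkage. An unknown centre and continuously distributed mixing weights leave $n(n-3)/2$ degrees of freedom, and the simplex statistic recovers all of them for every radial law. For diverging sphericity, this determines the kurtosis above which the oracle of [1] can be beaten uniformly and below which it cannot be matched.

The lower bounds remain valid for larger parameter spaces, but the upper bounds use $\varphi\to0$. The result for the full MSE with unknown scale also requires $\gamma\gg\sqrt p$. The exact constants for spectra with a dominant factor remain open, and we have not studied the accuracy of the limits at finite $p$.
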